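# MINIMAX ESTIMATION WITH SIDE INFORMATION ABOUT REMOTE DATA: A SINGLE-LETTER FORMULA, UP TO CONSTANTS, FOR CONVEX MODELS

Claude

*Autonomous unpublished manuscript*

A helper sees the first components, and a statistician the second components, of $n$ i.i.d. pairs. The law $P$ of a pair is unknown to both and lies in a convex set which is compact under setwise convergence. The two persons share a random seed. After one message of $k$ nats from the helper, the statistician estimates a continuous affine functional $\theta(P)$. We prove that for all $n$ and all positive $k\ge 85\log n$ the minimax mean square error agrees, up to absolute constant factors, with a single-letter expression and with the error in the hardest one-dimensional subfamily. The sample spaces are arbitrary and no smoothness is assumed.

Suppose in addition that the densities with respect to some product probability measure are uniformly bounded, and that one of them is bounded away from zero. Then, up to factors depending on these bounds, the error is the least value of

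$$\text{bias}^2+\frac{\text{variance}}{n}+\frac{(\text{Gaussian width})^2}{k}$$

over all functions of one pair. For such models this decides which functionals can be estimated at the speed $\sqrt n$ with a finite number of nats per observation.

*AMS subject classifications.* Primary 62B10, 62C20; secondary 62G05, 94A15, 60G15.

*Key words and phrases.* Side information, single-letter characterization, linear functionals, hardest subfamily, Fisher information, Gaussian processes.

## 1. Introduction

When the two coordinates of a sample are recorded in different places, the accuracy of an estimate depends on the number of observations and on the length of the message linking the two places. Ahlswede and Burnashev (1990) asked for the minimax error as a function of these resources. For smooth one-parameter families and a finite alphabet at the helper, they expressed its asymptotic value by a Fisher information optimized over blocks of unbounded length. They left open the search for a single-letter expression, that is, one involving only one pair of observations.

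Other work has supplied general upper bounds and solutions of particular problems. Zhang and Berger (1988) and Han and Amari (1995, 1998) constructed estimators for regular parametric families. With an unlimited number of observations, Hadar, Liu, Polyanskiy and Shayevitz (2019) found the minimax error for a binary or Gaussian correlation, and Liu (2023) found its order for the value of a smooth density at a point. We know of no published single-letter bounds which match for a general class of infinite-dimensional models.

There are two obstacles. First, the encoder may act on the whole sample. Second, the helper does not know the distribution, so the same message has to be useful and decodable under all distributions of the model. This ignorance can raise the error by an arbitrarily large factor (Example 2).

We show that in convex models the two obstacles together cost only an absolute constant. Assume that the model is convex and compact, that $\theta$ is affine and continuous, and that a common random seed is available. Let $U$ be a random description of one observation $X$, and consider estimating $\theta$ by the sample mean of

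$$g=a(U,X)+b(U,Y).$$

Let $L(n,k)$ be the least maximal risk of such a mean when $U$ costs at most $k/n$ nats given $Y$ under every law in the model. Theorems 1 and 2 say that the minimax error $e(n,k)$ satisfies

$$\frac{1}{240}L(n,k)\le e(n,k)\le C\left[L(n,k)+\Delta^2e^{-k/85}\right]\qquad(n\ge1,\ k>0).\tag{1.1}$$

Here $\Delta$ is the length of the range of $\theta$ and $C$ is absolute. The last term can be dropped when $k\ge85\log n$. The lower bound holds already for the hardest line segment in the model.

For models with bounded densities, one of which is also bounded below, Theorem 3 eliminates $U$. The price of communication is then the expected value of a Gaussian process at a random index. As an application, let observations $Z$ on the circle, with unknown density at most 2, be corrupted by uniform errors known to the helper. For $\varphi\in L^2$, the mean $E\varphi(Z)$ can be estimated at the speed $\sqrt n$ with finitely many nats per observation exactly when the Gaussian random Fourier series of $\varphi$ is bounded (Theorem 4). This fails for some continuous $\varphi$. Theorem 5 gives the order of the error, jointly in $n$ and $k$, in three pointwise problems.

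The proofs draw on several sources.

- Without communication constraints, the role of hardest segments in convex models is due to Donoho and Liu (1991). Our use of duality follows Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). Rohde and Steinberger (2020) obtained an analogue under local privacy.
- Statistics of the form $a(U,X)+b(U,Y)$ underlie the estimator of Han and Amari.
- Lemma 2 is a Fisher information counterpart of a converse for hypothesis testing in Wu and Watanabe (2026, Theorem 5), who credit that bound to concurrent work cited there. We use the same auxiliary variable.
- A minimax theorem was used to free information cost from the input distribution by Braverman (2015).
- Theorem 3 rests on the comparison theorem of Talagrand (1987), in the form given to it by Liu (2025) and van Handel (2025).

Our constants are far from optimal, and we do not obtain an exact formula for the function $J(R)$ of Ahlswede and Burnashev.

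Section 2 describes the model. Section 3 introduces the $L$ function and an inequality for Fisher information, which yields the lower bound in Section 4. Section 5 contains a coding lemma and Section 6 the upper bound. In Section 7 we evaluate $L$ for bounded densities, and Section 8 treats the applications.

## 2. A convex model for estimation with a helper

The following data and assumptions are in force throughout.

(2.1) $\mathcal X$ and $\mathcal Y$ are measurable spaces.

(2.2) $\mathcal P$ is a nonempty convex set of probability measures on $\mathcal X\times\mathcal Y$. It is compact under setwise convergence, that is, in the weakest topology making $P\mapsto E_P\psi$ continuous for all bounded measurable $\psi$.

(2.3) $\theta:\mathcal P\to\mathbb R$ is affine and continuous, and $\Delta=\max\theta-\min\theta$.

Condition (2.2) holds for every closed convex model on finite alphabets. By the Dunford–Pettis theorem it also holds for every convex, $L^1$-closed, uniformly integrable set of densities with respect to a probability measure.

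The pairs $(X_t,Y_t)$, $1\le t\le n$, are i.i.d. with a law $P\in\mathcal P$. Both persons know a random seed $W$, independent of the data. The helper sends

$$M=s_n(X^n,W)\in\{1,\dots,\lfloor e^k\rfloor\},$$

and the statistician forms $\hat\theta(M,Y^n,W)$. Logarithms are natural and $k>0$. Define

$$e(n,k)=\inf_{s_n,\hat\theta}\ \sup_{P\in\mathcal P}E_P\big(\hat\theta-\theta(P)\big)^2.\tag{2.4}$$

The rate in the sense of Ahlswede and Burnashev is $R=k/n$. Unlike them, we admit a seed and allow the law of $X$ to be unknown. All lower bounds below hold a fortiori without the seed.

Let $e_*(n,k)$ be the supremum, over all line segments contained in $\mathcal P$, of the quantity (2.4) for that segment. Thus in $e_*$ both persons are told the segment before they choose their code. Clearly $e_*\le e$.

**EXAMPLE 1** (Errors known to the helper). Let $\mathbb T=\mathbb R/\mathbb Z$ and $Y=X+Z$. The error $X$ is uniform on $\mathbb T$, and $Z$ is independent of $X$ with an unknown density $f\le2$. For a real $\varphi\in L^2(\mathbb T)$ put $\theta=E\varphi(Z)$. This is a nonparametric relative of Example 2 of Ahlswede and Burnashev. Without help nothing can be learned, because $Y$ is uniform. With $X^n$ in hand the mean square error is $O(1/n)$.

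**EXAMPLE 2** (The price of ignorance without convexity). Let $X=(X^{(1)},\dots,X^{(m)})$ be uniform on $\{0,1\}^m$. Under $P_{j,\theta}$ let $Y=(j,X^{(j)}\oplus Z)$, where $Z$ is an independent Bernoulli($\theta$) variable. The model is a union of $m$ segments. If $j$ is known and $1\le k\le n$, the error is $O(1/k)$.

Now let the helper be ignorant of $j$. Given $W$, the mutual informations between $M$ and the $m$ coordinate sequences sum to at most $k$, so one of them is at most $k/m$. For this $j$, the strong data processing inequality [see Hadar et al. (2019)] bounds the divergence between the laws of $(M,Y^n,W)$ at $\theta$ and at $\frac12$ by $(1-2\theta)^2k/m$. The minimax error is therefore at least a constant times $\min(1,m/k)$.

The letter $C$ denotes constants which may change from line to line. They are absolute unless we say otherwise.

## 3. Schemes, the $L$ function and Fisher information

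A *scheme* $S$ consists of a countable set $\mathcal U$, transition probabilities $K(u|x)$ and $q(u|y)$, and measurable real functions $a(u,x)$ and $b(u,y)$. Write $g=a+b$ and

$$c_S(x,y)=\sum_uK(u|x)\log\frac{K(u|x)}{q(u|y)},\tag{3.1}$$

$$\psi_S(x,y)=\sum_uK(u|x)g(u,x,y),\qquad m_S(x,y)=\sum_uK(u|x)g(u,x,y)^2.\tag{3.2}$$

We require $c_S$ and $m_S$ to be bounded. Under any law of $(X,Y)$, the variable $U$ is drawn from $K(\cdot|X)$, so that $U,X,Y$ form a Markov chain.

The number $E_Pc_S$ is at least the conditional mutual information $I(U\wedge X|Y)$. Equality holds when $q$ is the conditional law of $U$ given $Y$ under $P$. Define

$$\operatorname{risk}_n(S)=\sup_{P\in\mathcal P}\left[\big(E_Pg-\theta(P)\big)^2+\frac1n\operatorname{Var}_Pg\right],\tag{3.3}$$

$$L(n,k)=\inf\Big\{\operatorname{risk}_n(S):\ \sup_{P\in\mathcal P}E_Pc_S\le k/n\Big\}.\tag{3.4}$$

**LEMMA 1.**

(a) *The set of all triples $(c_S,\psi_S,m_S)$ is convex.*

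(b) *Every scheme satisfies $\Delta^2\le16n\operatorname{risk}_n(S)$.*

(c) *For finite alphabets one may take $|\mathcal U|\le5|\mathcal X||\mathcal Y|$ in* (3.4).

PROOF. (a) Take the disjoint union of two sets $\mathcal U$. Multiply $K$ and $q$ by $t$ on the first and by $1-t$ on the second.

(b) Let $\rho^2=\operatorname{risk}_n(S)$, and let $P_0$ minimize and $P_1$ maximize $\theta$. Under $\frac12(P_0+P_1)$ the variance of $g$ is at least $\frac14(E_{P_1}g-E_{P_0}g)^2$. Hence

$$\Delta\le|E_{P_1}g-E_{P_0}g|+2\rho\le2\sqrt n\rho+2\rho\le 4\sqrt n\rho.$$

(c) Associate with $u$ the vector of all values of $K$, $q$, $K\log(K/q)$, $Kg$ and $Kg^2$ at $u$. Its dimension is at most $5|\mathcal X||\mathcal Y|$. By Carathéodory's theorem, the sum of these vectors is a combination of at most that many of them with coefficients $t_u\ge0$. Replace $K$ and $q$ by $t_uK$ and $t_uq$. □

For finite-valued $U,X,Y$, let $\Pi_U$ denote the orthogonal projection in $L^2$ onto the space of variables $a(U,X)+b(U,Y)$. We write $Y_{t+1}^n=(Y_{t+1},\dots,Y_n)$.

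**LEMMA 2.** *Let $(X_t,Y_t)$ be i.i.d. with a law $Q$ on finite alphabets, let $E_Q\sigma(X,Y)=0$, and put $\Sigma=\sum_t\sigma(X_t,Y_t)$. If $M$ is a function of $X^n$ with at most $e^k$ values, then there is a finite-valued $U$ such that $U,X,Y$ is a Markov chain, $(X,Y)$ has the law $Q$, and*

$$I(U\wedge X|Y)\le\frac kn,\qquad E\big(E[\Sigma|M,Y^n]\big)^2\le nE(\Pi_U\sigma)^2.\tag{3.5}$$

When $\sigma$ is the score of a parametric family, the left side of the second inequality is the Fisher information in $(M,Y^n)$.

PROOF. Put $U_t=(M,X^{t-1},Y_{t+1}^n)$ and $\sigma_t=\sigma(X_t,Y_t)$. Two facts will be used.

(i) Given $(X^n,Y_{t+1}^n)$, the variable $Y_t$ has the law $Q(\cdot|X_t)$.

(ii) Given $(U_t,Y_t)$, the variables $X_t$ and $Y^{t-1}$ are independent. Indeed, given $X^{t-1}$, the vector $Y^{t-1}$ is independent of $(X^n,Y_t^n)$.

Let $h_t$ be the projection of $\sigma_t$ onto the variables $a(U_t,X_t)+b(U_t,Y_t)$, and let $r_t=\sigma_t-h_t$. Then $r_t$ is a function of $(U_t,X_t,Y_t)$ and

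$$E[r_t|U_t,X_t]=E[r_t|U_t,Y_t]=0.$$

By (i) and (ii), respectively,

$$E[r_t|X^n,Y_{t+1}^n]=0,\qquad E[r_t|M,X^{t-1},Y^n]=0.\tag{3.6}$$

The first relation shows that $r_t$ is orthogonal to $r_j$ and to $\sigma_j$ for $j>t$. The second shows that it is orthogonal to $\sigma_j$ for $j<t$. Thus $r=\sum_tr_t$ satisfies

$$Er^2=Er\Sigma=\sum_tEr_t^2,\qquad E[r|M,Y^n]=0.$$

It follows that

$$E\big(E[\Sigma|M,Y^n]\big)^2\le E(\Sigma-r)^2=\sum_t\big(E\sigma_t^2-Er_t^2\big)=\sum_tEh_t^2.$$

Again by (ii),

$$k\ge I(M\wedge X^n|Y^n)=\sum_t\big[H(X_t|Y_t)-H(X_t|M,X^{t-1},Y^n)\big]=\sum_tI(U_t\wedge X_t|Y_t).$$

Take $T$ uniform on $\{1,\dots,n\}$ and independent of the data. Set $U=(T,U_T)$ and $(X,Y)=(X_T,Y_T)$. The Markov property follows from (i), and $\Pi_U\sigma=h_T$. The last two displays give (3.5). □

**REMARK.** Lemma 4 of Ahlswede and Burnashev (1990) asserts a single-letter bound without the summand $a(U,X)$ and under the constraint $I(U\wedge X)\le R$. That statement fails in their Example 2, where $Y=\theta+X+Z$ with $X$ finite-valued and nonconstant and $Z$ standard normal. The message $\sum_tX_t$ has vanishing rate and yields Fisher information $n$. Their single-letter bound tends, as $R\to0$, to the information in $Y$ alone, which is less than 1. The difficulty is that the law of $X_t$ given $(M,Y^{t-1})$ depends on $\theta$. We make no use of that lemma.

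## 4. The lower bound

**THEOREM 1.** *Under* (2.1)–(2.3), *for all $n\ge1$ and $k>0$,*

$$L(n,k)\le240\,e_*(n,k)\le240\,e(n,k).$$

A scheme must have small cost, small variance and small bias, and the worst distributions for these three requirements may differ. We first satisfy the requirements at prescribed distributions.

**PROPOSITION 1.** *Let $\varepsilon>0$ with $\varepsilon^2>e_*(n,k)$. Let $P_1,\dots,P_4\in\mathcal P$ and suppose that $\delta=\theta(P_4)-\theta(P_3)>18\varepsilon$. Then there is a scheme with*

$$E_{P_1}c_S\le4.2\,k/n,\qquad E_{P_2}g^2\le8n\varepsilon^2,\qquad E_{P_4}g-E_{P_3}g=\delta.\tag{4.1}$$

PROOF. Consider the segment

$$Q_s=\tfrac14P_1+\tfrac14P_2+\tfrac12\big[(1-s)P_3+sP_4\big],\qquad0\le s\le1.$$

It lies in $\mathcal P$, and $\theta(Q_s)$ has slope $\delta/2$. Give $s$ the prior density $2\sin^2\pi s$, whose Fisher information is $4\pi^2$. By the definition of $e_*$, some code and estimator have Bayes risk less than $\varepsilon^2$. This remains true after we truncate the estimator to the range of $\theta$ and fix a suitable value of the seed.

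Next we reduce to finite alphabets. Under the Bayes law of the data, each cell of the encoder can be approximated in measure by a finite union of rectangles in $\mathcal X^n$. Each of the finitely many bounded functions $\hat\theta(m,\cdot)$ can be approximated by a step function on rectangles in $\mathcal Y^n$, with the same bounds. Since the loss is bounded, there are finite partitions of $\mathcal X$ and $\mathcal Y$, and a code and an estimator depending only on the cells of the observations, whose Bayes risk is still less than $\varepsilon^2$. A scheme for the cells is also a scheme for the original spaces. We may therefore assume that the alphabets are finite.

Let $I(s)$ be the Fisher information about $s$ in $(M,Y^n)$. The van Trees inequality [Gill and Levit (1995)] gives

$$\varepsilon^2>\frac{\delta^2/4}{\int_0^1I(s)\,2\sin^2(\pi s)\,ds+4\pi^2}.$$

Since $\delta^2/(8\varepsilon^2)>4\pi^2$, there is an $s\in(0,1)$ with $I(s)\ge\delta^2/(8\varepsilon^2)$.

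Apply Lemma 2 to $Q=Q_s$ and its score $\sigma=(P_4-P_3)/(2Q)$. We obtain a variable $U$, with transition probability $K$ from $X$, such that $h=\Pi_U\sigma$ satisfies

$$E_Qh^2\ge\frac{\delta^2}{8n\varepsilon^2},\qquad E_{P_4}h-E_{P_3}h=2E_Q\sigma h=2E_Qh^2.$$

Put $g=\delta h/(2E_Qh^2)$. It has the form $a+b$, it satisfies the last relation in (4.1), and $E_Qg^2\le2n\varepsilon^2$.

For $q$ take the conditional law of $U$ given $Y$ under $Q$, mixed with the uniform law on $\mathcal U$ with a small positive weight. On null sets the definitions are completed arbitrarily. Then $c_S$ is bounded, and $E_Qc_S\le1.05\,k/n$ if the weight is small enough. Finally $P_1\le4Q$ and $P_2\le4Q$, and both $c_S$ and $g^2$ are nonnegative. This proves (4.1). □

PROOF OF THEOREM 1. Fix $\varepsilon>0$ with $\varepsilon^2>e_*(n,k)$, and put $\beta_S(P)=E_Pg-\theta(P)$. For $\mathbf P=(P_1,\dots,P_4)\in\mathcal P^4$ define

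$$F(S,\mathbf P)=\frac nkE_{P_1}c_S+\frac{E_{P_2}g^2}{144n\varepsilon^2}+\frac{\beta_S(P_3)-\beta_S(P_4)}{19\varepsilon}.\tag{4.2}$$

We claim that $\inf_SF(S,\mathbf P)\le0.97$ for every $\mathbf P$.

If $\theta(P_4)-\theta(P_3)\le18\varepsilon$, the trivial scheme with $|\mathcal U|=1$ and $g=0$ gives $F\le18/19$. Otherwise take the scheme of Proposition 1, multiply its $g$ by 9, and mix it with the trivial scheme with weights $\frac19$ and $\frac89$. The last term of (4.2) then vanishes, and $F\le4.2/9+1/2<0.97$. This proves the claim.

The function $F$ is continuous and affine in $\mathbf P$ on the compact convex set $\mathcal P^4$. By Lemma 1(a), the functions $F(S,\cdot)$ form a convex family. The minimax theorem of Fan (1953) therefore gives

$$\inf_S\max_{\mathbf P}F=\max_{\mathbf P}\inf_SF<1.$$

Choose $S$ with $\max_{\mathbf P}F<1$. The three terms in (4.2) can be maximized separately, and each maximum is nonnegative. Hence each is less than 1. This means that

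$$\sup_PE_Pc_S\le k/n,\qquad\sup_P\operatorname{Var}_Pg\le144n\varepsilon^2,\qquad\max_P\beta_S-\min_P\beta_S\le19\varepsilon.$$

After adding a constant to $a$ we have $|\beta_S|\le9.5\varepsilon$. Thus $L(n,k)\le(144+9.5^2)\varepsilon^2\le240\varepsilon^2$. □

## 5. Coding for an unknown distribution

We need a one-shot form of the coding theorem of Wyner and Ziv (1976) in which the code does not depend on the source. Results of this kind are due to Braverman and Rao (2014). The proof below uses the exponential race of Li and Anantharam (2021).

**LEMMA 3.** *Let $K(u|x)$ and $q(u|y)$ be transition probabilities into a countable set, for which the function $c$ in* (3.1) *is finite. Let $D>0$ and $0<\eta<1$. There is a code with a seed and $N$ messages,*

$$\log N\le D/\eta+\log(1/\eta)+2,\tag{5.1}$$

*by which the helper obtains a variable $U$ and the statistician a variable $\hat U$ with the following properties.*

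(a) *Given $(X,Y)$, the law of $U$ is $K(\cdot|X)$.*

(b) *$\Pr\{\hat U\ne U\}\le2\eta$ under every law of $(X,Y)$ with $Ec\le D$.*

PROOF. Put $\ell=1+D/\eta$ and $N=\lceil e^\ell/\eta\rceil$. The seed consists of independent standard exponential variables $W_{u,j}$, $1\le j\le N$. The helper finds the pair $(U,J)$ minimizing $W_{u,j}/K(u|X)$ and sends $J$. The statistician takes the $\hat U$ minimizing $W_{u,J}/q(u|Y)$.

Condition on $(X,Y)=(x,y)$. The winning pair equals $(u,j)$ with probability $K(u|x)/N$, which proves (a). The minimal value $\tau$ is independent of the winning pair and has mean $1/N$. Given $\tau$ and the winning pair $(u,j)$, every other $W_{u',j}$ is stochastically at least as large as a standard exponential variable.

Write $\iota=\log[K(U|X)/q(U|Y)]$. An error requires $W_{u',j}\le\tau e^\iota q(u'|y)$ for some $u'\ne u$. Summing over $u'$ and averaging over $\tau$, we get

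$$\Pr\{\hat U\ne U\,|\,X,Y,U\}\le e^\iota/N.\tag{5.2}$$

We have $E\iota\le D$ and $Ee^{-\iota}\le1$. Since $z+e^{-z}-1\ge0$ for all $z$,

$$D\ge E(\iota+e^{-\iota}-1)\ge(\ell-1)\Pr\{\iota>\ell\}.$$

So $\Pr\{\iota>\ell\}\le\eta$. On the complementary event the right side of (5.2) is at most $\eta$. □

## 6. Achievability of the bound

**THEOREM 2.** *Under* (2.1)–(2.3), *for all $n\ge1$ and $k>0$,*

$$e(n,k)\le C\left[L(n,k)+\Delta^2e^{-k/85}\right].\tag{6.1}$$

*In particular, if $k\ge85\log n$, then $e(n,k)$, $e_*(n,k)$ and $L(n,k)$ agree up to absolute constant factors.*

One application of Lemma 3 is not enough. Its error probability is a constant, which is too large for the mean square criterion. Also, the sum of the $a(U_t,X_t)$ may fluctuate far more than the sum of the $g$'s, so it cannot simply be transmitted. We handle both points by locating $\theta$ on a sequence of scales. The coarse scales use few observations and are very reliable, and on each scale the helper sends only a residue.

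PROOF. We may assume $\Delta>0$. Let $S$ be admissible in (3.4), and put

$$\rho^2=\max\big\{\operatorname{risk}_n(S),\ \Delta^2e^{-k/85}\big\}.$$

We shall show that $e(n,k)\le C\rho^2$. Set

$$r_i=64^{2^i},\qquad\delta_i=r_i^2\rho\qquad(i\ge0),$$

so that $\delta_{i+1}=r_i^2\delta_i$. Let $m$ be the least index with $\delta_m\ge\Delta$, and let $\hat\theta_m$ be a fixed point of $\theta(\mathcal P)$. We construct $\hat\theta_{m-1},\dots,\hat\theta_0$ in turn and use $\hat\theta_0$ as the estimator.

*A. The blocks.* For $i<m$, Lemma 1(b) gives $r_i^2<\Delta/\rho\le4\sqrt n$, whence $n\ge r_i^2$. Therefore

$$n_i=\lfloor n/r_i^2\rfloor\ge n/(2r_i^2).$$

Assign 17 blocks of $n_i$ observations to level $i$. All blocks can be chosen disjoint, because $17\sum_ir_i^{-2}<1$.

*B. The message.* In each block of level $i$ apply Lemma 3, with an independent seed, to the $n_i$-fold products of $K$ and $q$. Take $D=k/r_i^2$ and $\eta=1/r_i$. The condition in Lemma 3(b) holds under every $P\in\mathcal P$.

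The helper also computes the block average $\bar a$ of the $a(U_t,X_t)$ and sends the residue of $\lfloor\bar a/\delta_i\rfloor$ modulo $10r_i^2$. The block thus costs at most

$$k/r_i+\log r_i+2+\log(10r_i^2)\le k/r_i+5\log r_i$$

nats. We have $\sum_i1/r_i\le1/63$. If $m\ge1$, then also

$$\sum_{i<m}\log r_i\le\log r_{m-1}^2\le\log(\Delta/\rho)\le k/170.$$

The whole message costs at most $17k/63+85k/170<k$ nats.

*C. The estimator.* In each block of level $i$ the statistician computes the average $\bar b$ of the $b(\hat U_t,Y_t)$. He then knows the set

$$\bar b+\delta_i\lfloor\bar a/\delta_i\rfloor+10\delta_{i+1}\mathbb Z,$$

and selects a point of it nearest to $\hat\theta_{i+1}$. Let $\hat\theta_i$ be the median of the 17 selected points. In all cases

$$|\hat\theta_i-\hat\theta_{i+1}|\le5\delta_{i+1}.\tag{6.2}$$

*D. The error.* Fix $P$ and write $\theta=\theta(P)$. Call a block of level $i$ *good* if it is decoded correctly and $|\bar a+\bar b-\theta|\le\delta_i$. The block average of the $g(U_t,X_t,Y_t)$ has mean square error at most $(n/n_i)\rho^2\le2r_i^2\rho^2$. By Lemma 3 and Chebyshev's inequality, a block is bad with probability at most $2/r_i+2/r_i^2\le3/r_i$.

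Call a level *bad* if at least 9 of its blocks are bad. The blocks are independent, so level $i$ is bad with probability at most $2^{17}(3/r_i)^9$.

Suppose that $|\hat\theta_{i+1}-\theta|\le2\delta_{i+1}$. In a good block the point $\bar b+\delta_i\lfloor\bar a/\delta_i\rfloor$ lies within $2\delta_i$ of $\theta$. Its distance from $\hat\theta_{i+1}$ is less than $5\delta_{i+1}$, so it is the point selected. If level $i$ is not bad, it follows that $|\hat\theta_i-\theta|\le2\delta_i$.

Since $|\hat\theta_m-\theta|\le\delta_m$, the final error is at most $2\delta_0$ when no level is bad. If the highest bad level is $i$, then by (6.2) the final error is at most

$$2\delta_{i+1}+5(\delta_{i+1}+\dots+\delta_1)\le8\delta_{i+1}=8r_i^4\rho.$$

Consequently

$$E_P(\hat\theta_0-\theta)^2\le4r_0^4\rho^2+\sum_{i\ge0}64r_i^8\rho^2\cdot2^{17}(3/r_i)^9\le C\rho^2.$$

This proves (6.1). If $k\ge85\log n$, then $\Delta^2e^{-k/85}\le16L(n,k)$ by Lemma 1(b). The last assertion now follows from Theorem 1. □

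**REMARK.** Some term exponential in $k$ is needed in (6.1). If $X$ is Bernoulli($\theta$) and $Y$ is constant, then $L(n,k)\le1/(4n)$. But for each seed the estimator has at most $e^k$ values, so the uniform prior gives $e(n,k)\ge e^{-2k}/12$.

## 7. Evaluation of $L$ in the case of bounded densities

Let $\lambda=\mu\times\nu$ be a product of probability measures on $\mathcal X$ and $\mathcal Y$, and let $\kappa\ge1$. In this section we assume:

(B) $P\le\kappa\lambda$ for every $P\in\mathcal P$, and $P_0\ge\lambda/\kappa$ for some $P_0\in\mathcal P$.

For $\psi\in L^2(\lambda)$ define the *Gaussian width*

$$\Gamma(\psi)=\sup E\sum_{j=1}^dG_j\int\psi(X,y)v_j(y)\,\nu(dy)\ \in[0,\infty].\tag{7.1}$$

The supremum is over all finite orthonormal systems $v=(v_1,\dots,v_d)$ of mean-zero functions in $L^2(\nu)$, and all joint distributions in which $X$ has the law $\mu$ and $G$ is standard normal in $\mathbb R^d$. This is the functional of Fernique (1976) for the Gaussian process indexed by the centered sections $\psi(x,\cdot)$. As a supremum of continuous linear functionals, $\Gamma$ is convex and weakly lower semicontinuous.

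Put $\operatorname{bias}(\psi)=\sup_P|E_P\psi-\theta(P)|$ and

$$\Lambda(n,k)=\inf_{\psi\in L^2(\lambda)}\left[\operatorname{bias}(\psi)^2+\frac{\operatorname{Var}_\lambda\psi}{n}+\frac{\Gamma(\psi)^2}{k}\right].\tag{7.2}$$

**THEOREM 3.** *Under* (2.1)–(2.3) *and* (B), *for all $n\ge1$ and $k>0$,*

$$\frac{\Lambda(n,k)}{4\kappa^2}\le L(n,k)\le C\kappa^2\Lambda(n,k).$$

We use the following form of the subgaussian comparison theorem.

**PROPOSITION 2** [van Handel (2025), Corollary 1.2]. *There is an absolute constant $C_0$ with the following property. Let $\Phi$ be a random vector in $\mathbb R^d$ with mean zero, such that $\Pr\{|\langle z,\Phi\rangle|>t\}\le2e^{-t^2/2}$ for all unit vectors $z$ and all $t\ge0$. Then $\Phi$ can be coupled with a standard normal vector $G$ so that $\Phi=C_0E[G|\Phi]$.*

If $\Phi$ is a function of $X$, we take $G$ and $X$ conditionally independent given $\Phi$. For every square integrable $\Psi$ we then have

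$$E\langle\Phi(X),\Psi(X)\rangle=C_0E\langle G,\Psi(X)\rangle.\tag{7.3}$$

Call $w$ a *density* if $w\ge0$ and $Ew(X)=1$, and write $D(w)=Ew(X)\log w(X)$.

**LEMMA 4.** *Let $X$ take finitely many values, each with positive probability, and let $\Psi$ map them into $\mathbb R^d$. Let $\gamma$ be the supremum of $E\langle G,\Psi(X)\rangle$ over all couplings of $X$ with a standard normal $G$. For every $\eta>0$ there is a finite representation*

$$\Psi=h_0+\sum_{j\ge1}w_jh_j,\qquad\sum_{j\ge1}|h_j|\sqrt{D(w_j)}\le C_0\gamma+\eta,\tag{7.4}$$

*with $h_0\in\mathbb R^d$, nonzero vectors $h_j$ for $j\ge1$, and nonconstant densities $w_j$.*

PROOF. Let $N(\Psi)$ be the infimum of the second sum in (7.4) over all such representations. It is finite, because the densities span all real functions of $X$, and it is a seminorm. By the Hahn–Banach theorem there is a function $\Phi$ with

$$E\langle\Phi,\Psi\rangle=N(\Psi),\qquad E\langle\Phi,\Psi'\rangle\le N(\Psi')\quad\text{for all }\Psi'.$$

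Constant functions $\Psi'$ show that $E\Phi=0$. For $h\in\mathbb R^d$, let $w$ be the density proportional to $e^{\langle h,\Phi\rangle}$ and take $\Psi'=wh$. Then

$$\log Ee^{\langle h,\Phi\rangle}=Ew\langle h,\Phi\rangle-D(w)\le|h|\sqrt{D(w)}-D(w)\le|h|^2/4.$$

So Proposition 2 applies to $\Phi$, and (7.3) gives $N(\Psi)\le C_0\gamma$. □

PROOF OF THEOREM 3. *The left inequality.* Let $S$ be admissible in (3.4), with $\operatorname{risk}_n(S)=\rho^2$, and take $\psi=\psi_S$. Then $\operatorname{bias}(\psi)\le\rho$. We compute under $\lambda$. Since $\lambda\le\kappa P_0$,

$$\operatorname{Var}_\lambda\psi\le\operatorname{Var}_\lambda g\le\kappa n\rho^2,\qquad I(U\wedge X)\le E_\lambda c_S\le\kappa k/n.\tag{7.5}$$

Here we used that $I(U\wedge X)\le\int c_S(x,y)\mu(dx)$ for every $y$.

Fix a system $v$ as in (7.1), and put

$$\Psi(x)=\int\psi(x,y)v(y)\,\nu(dy),\qquad B(u)=\int b(u,y)v(y)\,\nu(dy).$$

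Since the $v_j$ have mean zero, $\Psi(X)=E[B(U)|X]$. By Bessel's inequality,

$$E|B(U)|^2\le E\operatorname{Var}_\lambda(g|U,X)\le\kappa n\rho^2.$$

Given a coupling of $X$ and $G$, draw $U$ from $K(\cdot|X)$ conditionally independently of $G$. A law with mean $z$ has divergence at least $|z|^2/2$ from the standard normal law. Hence

$$E\big|E[G|U]\big|^2\le2I(U\wedge G)\le2I(U\wedge X)\le2\kappa k/n.$$

Now $E\langle G,\Psi(X)\rangle=E\langle E[G|U],B(U)\rangle$, so the Cauchy–Schwarz inequality gives $\Gamma(\psi)^2\le2\kappa^2k\rho^2$. Altogether $\Lambda\le(1+\kappa+2\kappa^2)\rho^2\le4\kappa^2\rho^2$.

*The right inequality.* Let $\Gamma(\psi)<\infty$ and $\eta>0$. Choose finite partitions of $\mathcal X$ and $\mathcal Y$, without null cells, such that the conditional expectation $\psi'$ of $\psi$ on the product partition satisfies $\|\psi-\psi'\|_2\le\eta$. Then

$$\operatorname{bias}(\psi')\le\operatorname{bias}(\psi)+\kappa\eta,\qquad\operatorname{Var}_\lambda\psi'\le\operatorname{Var}_\lambda\psi.$$

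Let $v$ be an orthonormal basis of the mean-zero step functions on the partition of $\mathcal Y$. We can write

$$\psi'(x,y)=\alpha(x)+\langle\Psi(x),v(y)\rangle,$$

where $\Psi(x)$ is the average of $\int\psi(\cdot,y)v(y)\nu(dy)$ over the cell of $x$. A coupling of $G$ with the cell of $X$ extends to $X$ by conditional independence. Hence $E\langle G,\Psi(X)\rangle\le\Gamma(\psi)$ for all such couplings. Lemma 4 provides a representation (7.4) with

$$A=\sum_j|h_j|\sqrt{D(w_j)}\le C_0\Gamma(\psi)+\eta.$$

Define a scheme as follows. Put

$$\tau_j=\frac{k}{\kappa nA}\cdot\frac{|h_j|}{\sqrt{D(w_j)}}.$$

Under $K(\cdot|x)$ let the components $U_j$ of $U$ be independent Poisson variables with means $\tau_jw_j(x)$. Under $q$ let them be independent Poisson variables with means $\tau_j$. Set

$$g=\alpha(X)+\Big\langle h_0+\sum_j\frac{U_j}{\tau_j}h_j,\ v(Y)\Big\rangle.$$

If the sum in (7.4) is empty, $U$ is constant. In either case $\psi_S=\psi'$, and

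$$c_S=\sum_j\tau_j(w_j\log w_j-w_j+1),\qquad E_Pc_S\le\kappa\sum_j\tau_jD(w_j)\le k/n.$$

Moreover,

$$\operatorname{Var}_Pg\le\kappa\operatorname{Var}_\lambda g=\kappa\Big[\operatorname{Var}_\lambda\psi'+\sum_j\frac{|h_j|^2}{\tau_j}\Big]=\kappa\operatorname{Var}_\lambda\psi'+\frac{\kappa^2nA^2}{k}.$$

Insert these bounds in (3.3), let $\eta\to0$, and minimize over $\psi$. □

**COROLLARY.** *Assume* (2.1)–(2.3) *and* (B), *and fix $0<R<\infty$. The following statements are equivalent.*

(a) $e(n,nR)=O(1/n)$.

(b) $\liminf_{n\to\infty}n\,e(n,nR)<\infty$.

(c) *There is a $\psi\in L^2(\lambda)$ with $\Gamma(\psi)<\infty$ and $E_P\psi=\theta(P)$ for all $P\in\mathcal P$.*

PROOF. By Theorems 2 and 3, (c) implies (a), and (a) clearly implies (b).

Assume (b). By Theorems 1 and 3 there is a sequence of functions whose biases tend to zero, while their variances and Gaussian widths stay bounded. Their means under $\lambda$ are bounded too, because $|E_P\psi-E_\lambda\psi|\le\kappa(\operatorname{Var}_\lambda\psi)^{1/2}$. A weak limit point in $L^2(\lambda)$ satisfies (c). □

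## 8. Deconvolution and pointwise estimation

### A. Errors known to the helper

We return to Example 1. It satisfies (B) with Lebesgue measure and $\kappa=2$. Let $\hat\varphi(j)$ be the Fourier coefficients of $\varphi$, let $G_j,G_j'$ be independent standard normal variables, and put

$$\xi_N(x)=\sqrt2\sum_{j=1}^N|\hat\varphi(j)|\big(G_j\cos2\pi jx+G_j'\sin2\pi jx\big),\qquad\gamma(\varphi)=\sup_NE\max_x\xi_N(x).$$

Let $\mathcal N(\varphi,t)$ be the number of $L^2$-balls of radius $t$ needed to cover the translates of $\varphi$. By the Dudley–Fernique theorem [Fernique (1975); see also Marcus and Pisier (1981)], $\gamma(\varphi)$ agrees up to absolute factors with

$$\int_0^\infty\sqrt{\log\mathcal N(\varphi,t)}\,dt.\tag{8.1}$$

It is finite exactly when the Gaussian series is almost surely bounded.

**THEOREM 4.** *In Example 1, for every $\varphi\in L^2(\mathbb T)$ and every $0<R<\infty$, we have $e(n,nR)=O(1/n)$ if and only if the integral* (8.1) *converges. Otherwise $n\,e(n,nR)\to\infty$.*

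PROOF. We show first that

$$\Gamma(\psi)=\gamma(\varphi)\quad\text{for }\psi(x,y)=\varphi(y-x).\tag{8.2}$$

The supremum over couplings in (7.1) depends only on the span of $v$, increases with this span, and is continuous in $v$. So it suffices to use the trigonometric systems of degrees $N=1,2,\dots$. For these, the sum in (7.1) has the law of $\xi_N$ as a process in $x$. No coupling gives more than $E\max\xi_N$. To attain this value, shift the process and one of its maximum points by an independent uniform variable. The shifted coefficients are again standard normal, and the shifted maximum point is uniform. This proves (8.2).

If $\gamma(\varphi)<\infty$, statement (c) of the Corollary follows at once. Conversely, let some $\psi$ satisfy (c). The rotations $\psi(x+t,y+t)$ are also unbiased and have the same width. Their average over $t$ is an unbiased function $\chi(y-x)$. By convexity and lower semicontinuity its width is at most $\Gamma(\psi)$. Unbiasedness at the densities $1$, $1+\cos2\pi jz$ and $1+\sin2\pi jz$ forces $\chi=\varphi$. Hence $\gamma(\varphi)<\infty$, and the Corollary gives both assertions. □

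For the indicator of an interval, $\mathcal N(\varphi,t)=O(t^{-2})$ as $t\to0$. So every positive rate suffices for estimating the probability of an interval at the speed $\sqrt n$.

On the other hand, $\varphi(z)=\sum_jj^{-1}\cos(2\pi3^jz)$ has $\gamma(\varphi)=\infty$ by Sidon's inequality for lacunary series. Every square summable sequence is majorized by the moduli of the Fourier coefficients of a continuous function [de Leeuw, Kahane and Katznelson (1977)], and $\gamma$ is monotone and subadditive in these moduli. Taking a real or imaginary part, we obtain a *continuous* $\varphi$ for which no finite rate gives the speed $\sqrt n$.

### B. The value of a function at a point

Lower bounds for (7.2) are conveniently obtained from the next lemma.

**LEMMA 5.** *Let $\phi\in L^2(\lambda)$ have integral zero in each variable separately. Suppose that $\int\phi(x,y)^2\nu(dy)\le B^2$ for all $x$, and that the operator from $L^2(\nu)$ to $L^2(\mu)$ with kernel $\phi$ has norm at most $\sqrt p\,B$, where $0<p<1$. Then for all $\psi\in L^2(\lambda)$,*

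$$\left|\int\psi\phi\,d\lambda\right|\le\frac{CB\,\Gamma(\psi)}{\sqrt{\log(1/p)}}.$$

PROOF. For a system $v$ as in (7.1), put $\Phi(x)=\int\phi(x,y)v(y)\nu(dy)$, and define $\Psi$ in the same way from $\psi$. For a unit vector $z$, the variable $\xi=\langle z,\Phi(X)\rangle/B$ satisfies $E\xi=0$, $|\xi|\le1$ and $E\xi^2\le p$. By convexity of the exponential function,

$$E\exp\big(\xi^2\log(1/p)\big)\le1+p(1/p-1)\le2.$$

Thus Proposition 2 applies to $\sqrt{2\log(1/p)}\,\Phi/B$ and to its negative. By (7.3), the asserted bound holds for $|E\langle\Phi,\Psi\rangle|$. Now let $v$ increase through the singular functions of the kernel $\phi$ in $L^2(\nu)$. □

Fix $\beta>0$. Call a function on a torus *$\beta$-smooth* if its derivatives of order $\lceil\beta\rceil-1$ satisfy a Hölder condition with exponent $\beta-\lceil\beta\rceil+1$ and constant 1. We consider three problems, with $d_1,d_2\ge1$, and attach a pair $(D,d)$ to each.

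(I) *Deconvolution.* The model is that of Example 1 with $f$ $\beta$-smooth, and $\theta=f(0)$. Here $(D,d)=(1,1)$.

(II) *Joint density.* The pair $(X,Y)\in\mathbb T^{d_1}\times\mathbb T^{d_2}$ has a $\beta$-smooth density $f\le2$, and $\theta=f(0,0)$. Here $(D,d)=(d_1+d_2,d_2)$.

(III) *Regression on remote covariates.* The variable $X$ is uniform on $\mathbb T^{d_1}$ and $Y=\pm1$. The function $f(x)=E[Y|X=x]$ is $\beta$-smooth, and $\theta=f(0)$. Here $(D,d)=(d_1,0)$.

**THEOREM 5.** *In problems* (I)–(III), *for all $n\ge1$ and $k\ge3$,*

$$e(n,k)\asymp n^{-2\beta/(2\beta+D)}+\left(\frac{\log k}{k}\right)^{2\beta/(2\beta+d)},\tag{8.3}$$

*with constants depending only on $\beta$ and the dimensions.*

For $n=\infty$ and $d_1=d_2$, the order in (II) is the one found by Liu (2023) for a closely related class. In (III) the communication term is of order $(\log k)/k$, whatever the dimension and the smoothness.

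PROOF. In this proof the constants may depend on $\beta$ and the dimensions. The three classes are convex and compact in the uniform norm. So (2.2) and (2.3) hold, and (B) holds with the uniform law $\lambda\in\mathcal P$ and $\kappa=2$. Put

$$h=\tfrac12\max\Big\{n^{-1/(2\beta+D)},\ \big((\log k)/k\big)^{1/(2\beta+d)}\Big\}.$$

The right side of (8.3) is of order $h^{2\beta}$, and $\Delta^2e^{-k/85}\le Ch^{2\beta}$. By Theorems 1–3 it suffices to prove that $\Lambda(n,k)\asymp h^{2\beta}$.

*Upper bound.* Take a smooth kernel supported in $(-\frac12,\frac12)$, with integral 1 and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Let $\omega_h$ be the corresponding product kernel of bandwidth $h$ in the appropriate dimension. In the three problems we choose, respectively,

$$\psi=\omega_h(y-x),\qquad\psi=\omega_h(x)\omega_h(y),\qquad\psi=\omega_h(x)y.$$

The bias is at most $Ch^\beta$ and the variance at most $Ch^{-D}$. We claim that

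$$\Gamma(\psi)^2\le Ch^{-d}\log(1/h).\tag{8.4}$$

In (I), the translates of $\omega_h$ form a curve in $L^2$ of diameter at most $Ch^{-1/2}$ and length at most $Ch^{-3/2}$. So (8.4) follows from (8.1) and (8.2).

In (II) and (III), the factor depending on $y$ has norm at most $Ch^{-d/2}$. Hence $\Gamma(\psi)\le Ch^{-d/2}\sup E\,G\omega_h(X)$, where $G$ is a scalar standard normal variable. The function $\omega_h(x)$ is bounded by $C/p$ and vanishes outside a set of measure $p=h^{d_1}$. The integral of $|G|$ over an event of probability $p$ is at most $Cp\sqrt{\log(1/p)}$. This gives (8.4).

By the choice of $h$, each of the three terms in (7.2) is now at most $Ch^{2\beta}$.

*Lower bound.* Take a smooth $\zeta$ supported in $(-\frac12,\frac12)$, with $|\zeta|\le1$, $\zeta(0)=1$ and integral zero. Write $\zeta_h(x)=\prod_i\zeta(x_i/h)$. For a small constant $c>0$ choose, respectively,

$$\phi=ch^\beta\zeta_h(y-x),\qquad\phi=ch^\beta\zeta_h(x)\zeta_h(y),\qquad\phi=ch^\beta\zeta_h(x)y.$$

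Both $\lambda$ and $(1+\phi)\lambda$ belong to $\mathcal P$, and their parameters differ by $ch^\beta$. So every $\psi$ satisfies

$$ch^\beta\le2\operatorname{bias}(\psi)+\left|\int\psi\phi\,d\lambda\right|.\tag{8.5}$$

We bound the integral in two ways. By the Cauchy–Schwarz inequality it is at most $ch^{\beta+D/2}(\operatorname{Var}_\lambda\psi)^{1/2}$. Lemma 5 also applies, with $B=ch^{\beta+d/2}$ and $p=h$. Indeed, in (I) the operator norm is at most the $L^1$-norm of the convolution kernel, and in (II) and (III) it is at most $\|\phi\|_2$.

Taking $\psi$ nearly optimal in (7.2), we get from (8.5)

$$h^\beta\le C\sqrt{\Lambda(n,k)}\left[1+\min\left\{\sqrt{nh^{2\beta+D}},\ \sqrt{\frac{kh^{2\beta+d}}{\log(1/h)}}\right\}\right].$$

By the choice of $h$ the minimum is bounded. Hence $h^{2\beta}\le C\Lambda(n,k)$. □
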